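# Convexity and Complexity of Distributionally Robust Fair Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when Wasserstein distributionally robust logistic regression with an unfairness penalty can be solved to global optimality. The model is known to be convex for a logarithmic surrogate of equalized opportunities and small penalty weights. For a broad class of unfairness measures we identify an explicit critical weight. Up to this weight the model is equivalent to a finite convex program, and above it the optimal value is NP-hard to approximate. In particular, probabilistic equalized opportunities needs no surrogate. We then show that robustness restores tractability above the critical weight. For smooth unfairness measures and Euclidean transportation costs, an $\varepsilon$-optimal classifier is found by solving a number of convex programs that is independent of the sample size and the dimension. This number is polynomial in $1/\varepsilon$ if labels and sensitive attributes are trusted. Under the gap exponential time hypothesis, its exponential growth in the inverse squared Wasserstein radius is optimal, and so is its exponential growth in $1/\varepsilon$ when labels are uncertain.

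## 1. Introduction

Classifiers that allocate loans, jobs or medical care should treat qualified members of different groups alike. A common way to encourage this is to add an unfairness penalty to the training loss, and a common safeguard against overfitting is to minimize the result under the worst distribution near the data. Natural unfairness measures are non-convex, however. It is therefore unclear which trade-offs between accuracy, fairness and robustness can actually be computed.

We study this question for logistic regression with features $X\in\mathbb R^d$, a sensitive attribute $A\in\{0,1\}$ and a label $Y\in\{0,1\}$. We call $C=(A,Y)$ the *cell* of an individual. The training samples $(\hat x_i,\hat c_i)$, $i\in[N]$, have empirical distribution $\hat{\mathbb P}_N$ and cell frequencies $\hat p_c=\hat p_{ay}$, which we assume to be positive. We write
$$\sigma(s)=(1+e^{-s})^{-1},\qquad \ell(s)=-\log\sigma(s).$$

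**Definition 1.1 (Unfairness measure [17]).** For $f:(0,1)\to\mathbb R$ and $g=f\circ\sigma$, the unfairness of $\beta\in\mathbb R^d$ under a distribution $\mathbb Q$ is
$$\mathbb U_f(\mathbb Q,\beta)=\big|\mathbb E_{\mathbb Q}[g(\beta^\top X)\mid A=1,Y=1]-\mathbb E_{\mathbb Q}[g(\beta^\top X)\mid A=0,Y=1]\big|.$$

The threshold function $f(z)=\mathbb 1_{\{z\ge\tau\}}$ with $\tau\in(0,1)$ gives equalized opportunities [10]. The choice $f(z)=z$ gives probabilistic equalized opportunities [15], and $f(z)=\log z$ gives the log-probabilistic criterion of [17]. Throughout the paper we assume that **$g$ is Lipschitz continuous or $f$ is a threshold function**, which covers all three.

Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$ and costs $\kappa_{\mathcal A},\kappa_{\mathcal Y}\in(0,\infty]$. Set
$$\kappa(c,c')=\kappa_{\mathcal A}|a-a'|+\kappa_{\mathcal Y}|y-y'|,\qquad \underline\kappa=\min\{\kappa_{\mathcal A},\kappa_{\mathcal Y}\},$$
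where $\infty\cdot0=0$. Let $\mathbb B_\rho$ consist of the distributions that have cell frequencies $\hat p$ and lie within type-1 Wasserstein distance $\rho$ of $\hat{\mathbb P}_N$ for the ground metric $\|x-x'\|+\kappa(c,c')$. Taskesen, Nguyen, Kuhn and Blanchet [17] introduced the model
$$\inf_{\beta\in\mathbb R^d}F(\beta),\qquad F(\beta)=\sup_{\mathbb Q\in\mathbb B_\rho}\ \mathbb E_{\mathbb Q}\big[\ell((2Y-1)\beta^\top X)\big]+\eta\,\mathbb U_f(\mathbb Q,\beta), \tag{1}$$
with a penalty weight $\eta\ge0$. Their main theorem reformulates (1) as a convex program when $f=\log$ and $\eta\le\min\{\hat p_{01},\hat p_{11}\}$. They adopt the logarithm because the case $f(z)=z$ appears intractable, and they do not address larger weights.

We remove both restrictions through three contributions.

1. **Convexity without surrogates:** We give an explicit critical weight $\eta^\star$ and an exact convex reformulation of (1) for $\eta\le\eta^\star$. For $f(z)=z$ we find $\eta^\star=\min\{\hat p_{01},\hat p_{11}\}$. Thus, the probabilistic criterion is tractable on the entire range known for its surrogate.

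2. **Global optimization for arbitrary weights:** Suppose that $f$ is smooth, the norm is Euclidean, and the features have mean squared norm $R^2$. Set $\Lambda=(\eta/\eta^\star-1)_+R^2/(4\rho^2)$. Up to a one-dimensional search, we solve (1) to accuracy $\varepsilon$ with $e^{10\Lambda/\varepsilon}$ convex programs. If labels and attributes are trusted, $(500/\varepsilon)^{\Lambda/2}$ programs suffice.

3. **Lower bounds:** For every $f$ as above and every $\eta>\eta^\star$, approximating (1) within some additive constant is NP-hard. Hence the bound on $\eta$ in [17] is a sharp complexity threshold. Under the gap exponential time hypothesis, the orders $R^2/\rho^2$ and $1/\varepsilon$ in our exponents cannot be reduced.

Related work falls into two groups. The first concerns fair training. Wang, Nguyen and Hanasusanto [19] follow up on [17] with type-$\infty$ Wasserstein balls and obtain conservative mixed-binary and hinge-loss models. Without robustness, Bendekgey and Sudderth [4] study sigmoid and log-sigmoid fairness surrogates. Nakamoto et al. [13] use a sigmoid penalty and describe the penalized loss as convex, without a condition on the weight. Proposition 2.2 below shows that a condition is needed. Khalili, Zhang and Abroshan [11] solve equalized-loss problems through convex programs, assuming that each group has the smaller loss at its own minimizer. Deza, Gómez and Atamtürk [6] note that training with threshold-based demographic parity is NP-hard, and they develop mixed-integer methods.

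The second group concerns non-convex optimization, from which we borrow several ideas. Letting a convex loss absorb the negative curvature of a penalty goes back at least to [5]. For $f(z)=z$, the inequality we need is the self-concordance bound $|\ell'''|\le\ell''$ of Bach [2]. Enumerating a few non-convex directions and optimizing over the others follows Vavasis [18]. Nets in the leading eigenspace of the data, and lower bounds exponential in an inverse squared margin, appear in the work of Diakonikolas, Kane and Manurangsi [7] on halfspaces; see also [3]. These papers compare the classification error of their output with the optimal *margin* error. For general Lipschitz losses, the methods of [20] take time exponential in $1/\varepsilon^2$. Our polynomial dependence on $1/\varepsilon$ comes from the curvature that the Wasserstein adversary adds to the objective, which leaves at most $\Lambda$ non-convex directions at every accuracy.

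## 2. Convexity of Fair Logistic Regression

We analyze the loss and the penalty together. For $b\in\{0,1\}$ and $c=(a,y)$, define $w_{ba}=(-1)^{a+b}\eta/\hat p_{a1}$ and
$$\psi_{bc}(s)=\begin{cases}\ell(-s)&\text{if }y=0,\\ \ell(s)+w_{ba}\,g(s)&\text{if }y=1,\end{cases}\qquad \Psi_b(\mathbb Q,\beta)=\mathbb E_{\mathbb Q}[\psi_{bC}(\beta^\top X)].$$
If $\mathbb Q$ has cell frequencies $\hat p$, then $\Psi_0$ and $\Psi_1$ are the two functions obtained by resolving the absolute value in (1). Therefore
$$F(\beta)=\max_{b\in\{0,1\}}\ \sup_{\mathbb Q\in\mathbb B_\rho}\Psi_b(\mathbb Q,\beta). \tag{2}$$
Moreover, $\Psi_0+\Psi_1$ is twice the expected log-loss and is thus non-negative.

**Definition 2.1 (Critical weight).** Let $K_f$ be the Lipschitz constant of $q_f(z)=z(1-z)f'(z)$ on $(0,1)$, with $K_f=\infty$ if $f$ is not differentiable. The critical weight is
$$\eta^\star=\min\{\hat p_{01},\hat p_{11}\}/K_f\in[0,\infty].$$
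If $K_f<\infty$, we also set $\omega=\eta/\eta^\star$ and $\gamma=(\omega-1)_+/4$.

For $f=\log$ we have $q_f(z)=1-z$, and for $f(z)=z$ we have $q_f(z)=z(1-z)$. In both cases $K_f=1$. Threshold functions have $\eta^\star=0$.

**Proposition 2.2 (Curvature of the penalized loss).**

(i) *The functions $\psi_{bc}$ are all convex if and only if $\eta\le\eta^\star$.*

(ii) *If $K_f<\infty$, then $\psi_{bc}(s)+\gamma s^2/2$ is convex, and*
$$|\psi_{bc}'(s)-\psi_{bc}'(s')|\le(1+\omega)\,|\sigma(s)-\sigma(s')|\qquad\forall s,s'\in\mathbb R.$$

By (2), $F$ is convex for every $\rho\ge0$ whenever $\eta\le\eta^\star$. For $K_f<\infty$, assertion (ii) shows that $\psi'_{bc}$ has finite limits at $\pm\infty$, and we define
$$\theta_b=\max_c\ \max\{\psi_{bc}'(+\infty),\,-\psi_{bc}'(-\infty)\}.$$
Whenever $g$ is Lipschitz continuous, $L\ge1$ denotes a common Lipschitz constant of the functions $\psi_{bc}$. For $f=\log$ and $f(z)=z$ one may take $L=1+\omega$.

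## 3. Distributionally Robust Training with Arbitrary Penalties

Write $\kappa_{ic}=\kappa(\hat c_i,c)$ and $\mathcal J=\{(i,c):\kappa_{ic}<\infty\}$. We begin with weights up to $\eta^\star$.

**Theorem 3.1 (Exact convex reformulation).** *If $K_f<\infty$, $\eta\le\eta^\star$ and $\rho>0$, then (1) is equivalent to the convex program*
$$\begin{array}{cll}
\inf & u\\
\text{s.t.}&\beta\in\mathbb R^d,\ u\in\mathbb R,\ \lambda_b\in\mathbb R,\ \mu_b\in\mathbb R^4,\ \nu_b\in\mathbb R^N&\forall b\\
&\theta_b\|\beta\|_*\le\lambda_b,\quad \rho\lambda_b+\hat p^\top\mu_b+\frac1N\mathbf 1^\top\nu_b\le u&\forall b\\
&\psi_{bc}(\beta^\top\hat x_i)\le\lambda_b\kappa_{ic}+\mu_{bc}+\nu_{bi}&\forall b,\ \forall(i,c)\in\mathcal J.
\end{array}$$

For $f=\log$ we have $\theta_b=1+\eta/\hat p_{1-b,1}$, which recovers the main theorem of [17]. For $f(z)=z$ we have $\theta_b=1$, and we obtain an exact program of the same size for probabilistic equalized opportunities.

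We now allow any $\eta\ge0$. For the rest of this section the norm is Euclidean, $\rho>0$ and $\varepsilon\in(0,1)$. Define
$$\hat\Sigma=\frac1N\sum_{i=1}^N\hat x_i\hat x_i^\top,\qquad R^2=\operatorname{tr}\hat\Sigma,$$
and for $K_f<\infty$ set $\Lambda=\gamma R^2/\rho^2$.

We say that the cells are *trusted* if $\underline\kappa\ge\max_{i,j}\|\hat x_i-\hat x_j\|$. In this case we set $\chi=1$ and replace $\kappa_{\mathcal A}$ and $\kappa_{\mathcal Y}$ by $\infty$, which does not change $\mathbb B_\rho$ (Lemma A.2). Otherwise we set $\chi=0$. With $\delta=\varepsilon/4$, we introduce the following objects.

- $H=\gamma\hat\Sigma-\chi\rho^2\,\mathrm{Id}$, and $M$ is obtained from $H$ by setting its negative eigenvalues to zero.
- $\mathcal T=\{j/(\rho n_0):j\in[n_0]\}$, where $n_0=\lceil L/\delta\rceil$.
- $\mathcal W=(\delta/L)\mathbb Z\cap[-T,T]$, where $T$ is the smallest multiple of $\delta/L$ not below $\max_i\|\hat x_i\|/\rho+\log((1+\omega)/\delta)$.
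- $\mathcal Z$ is the grid of Lemma A.3 for $M$, $\delta$ and $B=1/\rho$. For every $\|\beta\|\le1/\rho$ it contains a point $z$ with $(\beta-z)^\top M(\beta-z)\le2\delta$.

For $(t,z)\in\mathcal T\times\mathcal Z$, consider the following program in the variables of Theorem 3.1:
$$\begin{array}{cl}
\inf&u+\frac12(\beta-z)^\top M(\beta-z)-\frac12\beta^\top H\beta-\frac12\chi\rho^2t^2\\[2pt]
\text{s.t.}&\|\beta\|\le t,\quad\theta_bt\le\lambda_b,\quad\rho\lambda_b+\hat p^\top\mu_b+\frac1N\mathbf 1^\top\nu_b\le u\qquad\forall b\\[2pt]
&\psi_{bc}(\beta^\top\hat x_i+tv)+\frac\gamma2(\beta^\top\hat x_i)^2\le\lambda_b(|v|+\kappa_{ic})+\mu_{bc}+\nu_{bi}\\
&\hspace{5cm}\forall b,\ \forall(i,c)\in\mathcal J,\ \forall v\in\mathcal W/t.
\end{array} \tag{3}$$
It is convex by Proposition 2.2(ii) and because $M\succeq H$. It has $O(N+d)$ variables and $O(NLT/\varepsilon)$ constraints.

**Theorem 3.2 (Global optimization for arbitrary weights).** *Assume that $K_f<\infty$. Solve (3) to accuracy $\varepsilon/4$ for every $(t,z)\in\mathcal T\times\mathcal Z$, and retain the feasible solution with the smallest objective value. Then its component $\beta$ satisfies $F(\beta)\le\inf F+\varepsilon$, and its objective value is within $\varepsilon$ of $\inf F$. The number of programs is at most*
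$$\Big\lceil\frac{4L}\varepsilon\Big\rceil e^{10\Lambda/\varepsilon}\quad\text{in general},\qquad\Big\lceil\frac{4L}\varepsilon\Big\rceil\Big(\frac{500}\varepsilon\Big)^{\Lambda/2}\quad\text{if the cells are trusted}.$$

Eliminating all variables except $\beta$ from (3) leaves a convex function on a ball that can be evaluated by linear programming, so the ellipsoid method applies [9]. We treat eigendecompositions and evaluations of $\exp$ and $\log$ as numerical primitives. For $f=\log$ or $f(z)=z$ and trusted cells, Theorem 3.2 then gives an additive fully polynomial-time approximation scheme for all fixed values of $\eta/\eta^\star$ and $R/\rho$. If the cells are trusted and $\eta\le\eta^\star(1+4\rho^2/\lambda_{\max}(\hat\Sigma))$, then $M=0$ and only the search over $t$ remains.

Threshold functions have no curvature bound, but enumeration in the spirit of [7] still applies.

**Proposition 3.3 (Equalized opportunities).** *If $f$ is a threshold function, then for every $\eta\ge0$ an $\varepsilon$-optimal solution of (1) can be found by solving $2^{O(1+R^2/(\rho\varepsilon)^2)}$ linear programs of size $O(N)$.*

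## 4. Computational Lower Bounds

In this section $f$, $\eta$, $\kappa_{\mathcal A}$, $\kappa_{\mathcal Y}$ and the rational cell frequencies $\hat p$ are arbitrary but fixed. The input consists of a rational dataset with these frequencies and a radius $\rho$.

The gap exponential time hypothesis (Gap-ETH) [8, 12] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some constant fraction, no algorithm with running time $2^{o(n)}$ distinguishes satisfiable formulas from formulas in which every assignment violates that fraction of the clauses.

**Theorem 4.1 (Hardness above the critical weight).** *If $\eta>\eta^\star$, then there are $\varepsilon_0,\rho_0>0$ with the following properties on datasets with $\max_i\|\hat x_i\|\le1$.*

(i) *Approximating $\inf F$ within $\varepsilon_0$ is NP-hard for the Euclidean norm with any radius $0\le\rho\le\rho_0/\sqrt d$, and for the 1-norm with any radius $0\le\rho\le\rho_0$.*

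(ii) *Under Gap-ETH, no algorithm for the Euclidean norm achieves accuracy $\varepsilon_0$ for all $\rho>0$ in time $2^{o(1/\rho^2)}$ times a polynomial in the input size.*

Together with Proposition 2.2, this is a dichotomy: for fixed $f$, $\eta$ and $\hat p$, problem (1) is either convex on all datasets or NP-hard. The result for the 1-norm shows that Theorem 3.2 does not extend to arbitrary norms unless $\mathrm P=\mathrm{NP}$. Assertion (ii) matches the bounds $2^{O(R^2/\rho^2)}$ of Section 3 at fixed accuracy.

Our last theorem shows that the gap between the two bounds of Theorem 3.2 is unavoidable.

**Theorem 4.2 (Cost of uncertain labels).** *Suppose that $g$ is Lipschitz continuous, $\eta>\eta^\star$, $\kappa_{\mathcal Y}<\infty$ and the norm is Euclidean. There are constants $\rho,R_0>0$ such that, for this radius and datasets with $R\le R_0$, the value $\inf F$ cannot be approximated within $\varepsilon$*

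(i) *in time polynomial in the input size and $1/\varepsilon$, unless $\mathrm P=\mathrm{NP}$;*

(ii) *in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size, unless Gap-ETH fails.*

We do not know whether, for trusted cells, the dependence on $\varepsilon$ can be improved from polynomial to polylogarithmic.

## Appendix A. Proofs

Several proofs rely on the following dual program. For $\rho>0$ and $t\ge0$, let
$$G_b(\beta,t)=\left\{\begin{array}{cl}\inf&\rho\lambda+\hat p^\top\mu+\frac1N\mathbf 1^\top\nu\\
\text{s.t.}&\lambda\ge0,\ \mu\in\mathbb R^4,\ \nu\in\mathbb R^N\\
&\psi_{bc}(\beta^\top\hat x_i+tv)\le\lambda(|v|+\kappa_{ic})+\mu_c+\nu_i\quad\forall(i,c)\in\mathcal J,\ \forall v\in\mathbb R,\end{array}\right. \tag{A.1}$$
and set $G=\max\{G_0,G_1\}$. Assertion (i) below is a form of the duality result stated in [17], and we include a proof for completeness.

**Proposition A.1 (Duality and sensitivity).** *Let $\rho>0$ and $0\le t'\le t$.*

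(i) $\sup_{\mathbb Q\in\mathbb B_\rho}\Psi_b(\mathbb Q,\beta)=G_b(\beta,\|\beta\|_*)$.

(ii) *Every feasible point of (A.1) has $\lambda\ge t$ and objective value at least $\rho\lambda+\Psi_b(\hat{\mathbb P}_N,\beta)$. If $K_f<\infty$, then also $\lambda\ge\theta_bt$.*

(iii) $G_b(\beta,t')\le G_b(\beta,t)$. *If $\underline\kappa=\infty$, then $G_b(\beta,t')\le G_b(\beta,t)-\rho(t-t')$.*

(iv) *If $g$ is Lipschitz continuous, then $G_b(\beta,t)\le G_b(\beta,t')+\rho L(t-t')$.*

*Proof.* (i) The elements of $\mathbb B_\rho$ are the laws of $(X,C)$ under couplings $(I,X,C)$ in which $I$ is uniform on $[N]$, $C\sim\hat p$, and the cost $\mathbb E[\|X-\hat x_I\|+\kappa_{IC}]$ is at most $\rho$. The supremum is finite because $\psi_{bc}$ grows at most linearly. The identity coupling has cost $0<\rho$ and is a Slater point. Lagrangian duality for the cost constraint thus shows that the supremum equals
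$$\inf_{\lambda\ge0}\ \rho\lambda+\sup\ \mathbb E\big[\psi_{bC}(\beta^\top X)-\lambda\|X-\hat x_I\|-\lambda\kappa_{IC}\big],$$
where the inner supremum ranges over couplings of finite cost. Optimizing over $X$ given $(I,C)=(i,c)\in\mathcal J$ yields the reward
$$e_{ic}=\sup_x\ \psi_{bc}(\beta^\top x)-\lambda\|x-\hat x_i\|-\lambda\kappa_{ic}=\sup_v\ \psi_{bc}(\beta^\top\hat x_i+\|\beta\|_*v)-\lambda(|v|+\kappa_{ic}).$$
By the triangle inequality, whether $e_{ic}$ is finite does not depend on $i$. If some reward is infinite, then the inner supremum is infinite because $\hat p_c>0$, and this $\lambda$ is infeasible in (A.1). Otherwise, optimizing over the law of $(I,C)$ is a feasible transportation problem. Its linear programming dual minimizes $\hat p^\top\mu+\mathbf 1^\top\nu/N$ subject to $\mu_c+\nu_i\ge e_{ic}$ on $\mathcal J$.

(ii) Letting $v\to\infty$ in a cell with $y=0$ gives $\lambda\ge t$. For $K_f<\infty$, letting $v\to\pm\infty$ in all cells gives $\lambda\ge\theta_bt$. Averaging the constraints with $v=0$ and $c=\hat c_i$ over $i$ gives the bound on the objective.

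(iii) Assume $t>0$, and let $(\lambda,\mu,\nu)$ be feasible for $t$. Substituting $t'v/t$ for $v$ shows that it is feasible for $t'$. If $\underline\kappa=\infty$, then $\kappa_{ic}=0$ on $\mathcal J$, so even $(\lambda t'/t,\mu,\nu)$ is feasible for $t'$. This lowers the objective by $\rho\lambda(t-t')/t\ge\rho(t-t')$.

(iv) If $(\lambda,\mu,\nu)$ is feasible for $t'$, then $(\lambda+L(t-t'),\mu,\nu)$ is feasible for $t$. ∎

Assertions (i) and (ii), together with $\Psi_0+\Psi_1\ge0$, imply that $F(\beta)\ge\rho\|\beta\|_*$. Since $F(0)=\log2<1$, we conclude that
$$F(\beta)\le F(0)\quad\Longrightarrow\quad\|\beta\|_*\le1/\rho. \tag{A.2}$$

### A.1. Proofs of Section 2

*Proof of Proposition 2.2.* We start with (ii). For $y=0$ we have $\psi_{bc}'=\sigma$. For $y=1$ we have $\psi_{bc}'=\sigma-1+w_{ba}\,q_f(\sigma)$, where $|w_{ba}|K_f\le\omega$. Hence, for $s\ge s'$,
$$(1-\omega)(\sigma(s)-\sigma(s'))\le\psi_{bc}'(s)-\psi_{bc}'(s')\le(1+\omega)(\sigma(s)-\sigma(s')).$$
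This gives the stated inequality. As $0\le\sigma'\le1/4$, it also shows that $\psi_{bc}'(s)+\gamma s$ is non-decreasing.

Assertion (i) is trivial for $\eta=0$. If $0<\eta\le\eta^\star$, then $K_f<\infty$ and $\gamma=0$, so convexity follows from (ii). Conversely, let $\eta>0$ and suppose that all $\psi_{bc}$ are convex. Then $\ell+wg$ and $\ell-wg$ are convex for $w=\eta/\min\{\hat p_{01},\hat p_{11}\}$. Their sum is differentiable, so neither has a kink, and $f$ is differentiable. Monotonicity of their derivatives means that $z\pm wq_f(z)$ are both non-decreasing. Thus $wK_f\le1$, that is, $\eta\le\eta^\star$. ∎

### A.2. Proofs of Section 3

*Proof of Theorem 3.1.* We use the Lipschitz argument of [16]. By Proposition A.1(ii), the constraints of (A.1) with $t=\|\beta\|_*$ imply $\lambda\ge\theta_b\|\beta\|_*$. Conversely, $\psi_{bc}'$ is non-decreasing and therefore takes values in $[-\theta_b,\theta_b]$. The inequality $\lambda\ge\theta_b\|\beta\|_*$ and the constraints with $v=0$ thus imply all other constraints of (A.1). The claim follows from Proposition A.1(i) and (2). ∎

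Theorem 3.2 requires two lemmas.

**Lemma A.2 (Trusted cells).** *If $\underline\kappa\ge\max_{i,j}\|\hat x_i-\hat x_j\|$, then $\mathbb B_\rho$ is the same as for $\kappa_{\mathcal A}=\kappa_{\mathcal Y}=\infty$.*

*Proof.* Take a coupling $(I,X,C)$ of cost at most $\rho$. Both $C$ and $\hat c_I$ have law $\hat p$, so the events $\{C=c\ne\hat c_I\}$ and $\{\hat c_I=c\ne C\}$ have equal probability for each $c$. Set $I'=I$ if $C=\hat c_I$. On $\{C=c\ne\hat c_I\}$, draw $I'$ from the law of $I$ given $\{\hat c_I=c\ne C\}$. Then $I'$ is uniform, $\hat c_{I'}=C$, and $\|X-\hat x_{I'}\|\le\|X-\hat x_I\|+\kappa_{IC}$. The law of $(X,C)$ is therefore reached at cost at most $\rho$ without changing any cell. The reverse inclusion is immediate. ∎

**Lemma A.3 (Spectral grid).** *Let $M\succeq0$, $B,\delta>0$ and $S\ge B^2\operatorname{tr}(M)/\delta$. Let $k$ be the number of eigenvalues of $M$ above $\delta/B^2$, so that $k\le S$. There is an explicit finite set $\mathcal Z$ that contains, for every $\|\beta\|_2\le B$, a point $z$ with*
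$$\|z\|_2\le\|\beta\|_2,\qquad(\beta-z)^\top M(\beta-z)\le2\delta.$$
*If $k=0$, then $\mathcal Z=\{0\}$. Otherwise $|\mathcal Z|\le(16e^2S/\bar k)^{\bar k/2}$ for every real $\bar k\in[k,S]$.*

*Proof.* Work in an orthonormal eigenbasis with eigenvalues $m_1\ge\dots\ge m_d$. Set $z_j=0$ for $j>k$. For $j\le k$, round $\beta_j$ towards zero to $z_j=n_j\sqrt{\delta/(km_j)}$ with $n_j\in\mathbb Z$. Each of the two groups of coordinates contributes at most $\delta$ to the quadratic form. By the Cauchy–Schwarz inequality,
$$\sum_{j\le k}|n_j|\le\sqrt{k/\delta}\,\sum_{j\le k}\sqrt{m_j}\,|\beta_j|\le\sqrt{kS}.$$
Let $\mathcal Z$ consist of all points arising from integer vectors with this property. For $k\ge1$,
$$|\mathcal Z|\le2^k\binom{k+\lfloor\sqrt{kS}\rfloor}{k}\le\big(2e(1+\sqrt{S/k})\big)^k\le(16e^2S/k)^{k/2}.$$
The last expression is increasing in $k$ on $(0,S]$. ∎

*Proof of Theorem 3.2.* Fix $t\in\mathcal T$ and $\|\beta\|\le t\le1/\rho$. Let $\tilde G_b(\beta,t)$ be the value of (A.1) after restricting $v$ to $\mathcal W/t$ and adding the constraint $\lambda\ge\theta_bt$, and set $\tilde G=\max_b\tilde G_b$. We first show that
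$$G(\beta,t)-\delta\le\tilde G(\beta,t)\le G(\beta,t). \tag{A.3}$$
The second inequality follows from Proposition A.1(ii). For the first, it suffices to show that a feasible point of the restricted program violates no constraint of (A.1) by more than $\delta$, because we may then add $\delta$ to every $\nu_i$.

If $|tv|\le T$, round $tv$ towards zero to a point of $\mathcal W$. This changes the left-hand side by at most $\delta$ and does not increase the right-hand side. If $tv>T$, set $s=\beta^\top\hat x_i+T\ge\log((1+\omega)/\delta)$. Proposition 2.2(ii) gives $\psi_{bc}'(s')\le\theta_b+(1+\omega)e^{-s'}$ for all $s'$. Integrating from $s$ yields
$$\psi_{bc}(\beta^\top\hat x_i+tv)\le\psi_{bc}(s)+\theta_b(tv-T)+\delta\le\psi_{bc}(s)+\lambda(v-T/t)+\delta.$$
We conclude by using the constraint at $T/t\in\mathcal W/t$. The case $tv<-T$ is symmetric, and (A.3) follows.

Next, substitute $\nu_{bi}+\frac\gamma2(\beta^\top\hat x_i)^2$ for $\nu_{bi}$ in (3), and minimize over all variables except $\beta$. Since $\gamma\hat\Sigma-H=\chi\rho^2\,\mathrm{Id}$, the resulting value is
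$$\Phi_{t,z}(\beta)=\tilde G(\beta,t)-\tfrac12\chi\rho^2(t^2-\|\beta\|^2)+\tfrac12(\beta-z)^\top M(\beta-z).$$
As $t+\|\beta\|\le2/\rho$, we have $\frac12\rho^2(t^2-\|\beta\|^2)\le\rho(t-\|\beta\|)$. By (A.3) and Proposition A.1(i) and (iii), every feasible $\beta$ therefore satisfies
$$\Phi_{t,z}(\beta)\ge G(\beta,t)-\chi\rho(t-\|\beta\|)-\delta\ge F(\beta)-\delta. \tag{A.4}$$

Conversely, let $\|\beta\|\le1/\rho$. Choose $t\in\mathcal T$ with $0\le t-\|\beta\|\le\delta/(\rho L)$, and choose $z\in\mathcal Z$ as in Lemma A.3. By (A.3) and Proposition A.1(iv),
$$\Phi_{t,z}(\beta)\le G(\beta,t)+\delta\le F(\beta)+2\delta.$$
In view of (A.2), the retained solution has objective value at most $\inf F+3\delta$. By (A.4), this value is at least $F(\beta)-\delta$ for the retained $\beta$. This proves both accuracy claims.

It remains to count the programs. We have $|\mathcal T|=\lceil4L/\varepsilon\rceil$ and $\operatorname{tr}M\le\gamma R^2$, so Lemma A.3 applies with $S=4\Lambda/\varepsilon$. If $k=0$, there is nothing to prove. Otherwise the choice $\bar k=S$ gives $|\mathcal Z|\le(4e)^{4\Lambda/\varepsilon}\le e^{10\Lambda/\varepsilon}$. If $\chi=1$, then the rank of $M$ is the number of eigenvalues of $\gamma\hat\Sigma$ above $\rho^2$, which is at most $\Lambda$. The choice $\bar k=\Lambda$ then gives $|\mathcal Z|\le(64e^2/\varepsilon)^{\Lambda/2}\le(500/\varepsilon)^{\Lambda/2}$. ∎

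*Proof of Proposition 3.3.* For every $B=2^{-j}/\rho$ with $j\in\mathbb Z_+$ and $BR>\varepsilon$, form the grid of Lemma A.3 with
$$M=\hat\Sigma,\qquad\delta=(\varepsilon\rho B)^2/32,\qquad S=32R^2/(\rho\varepsilon)^2.$$
These grids and the origin contain $2^{O(1+R^2/(\rho\varepsilon)^2)}$ points in total. At each point, $F$ can be evaluated by two linear programs. Indeed, $\ell$ is 1-Lipschitz, so given $\lambda\ge t$ the constraints of (A.1) need only be imposed at $v=0$ and for the two one-sided limits at the jump of $g$.

Now let $F(\beta)\le\log2$ and $t=\|\beta\|$. We exhibit a candidate $z$ with $F(z)\le F(\beta)+\varepsilon$. If $Rt\le\varepsilon$, then the empirical log-loss of $\beta$ is at least $\log2-\varepsilon$, so $z=0$ works. Otherwise, (A.2) shows that $t\in(B/2,B]$ for one of the above radii. The corresponding grid contains $z$ with $\|z\|\le t$ and
$$\frac1N\sum_{i=1}^N|(\beta-z)^\top\hat x_i|\le\sqrt{2\delta}\le\varepsilon\rho t/2.$$
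Since $G_b(\beta,t)<1$, we may restrict (A.1) to feasible points with objective value at most 1. By Proposition A.1(ii), these satisfy
$$\rho\lambda\le1-\Psi_b(\hat{\mathbb P}_N,\beta)\le1+\Psi_{1-b}(\hat{\mathbb P}_N,\beta)\le2.$$
Adding $\lambda|(\beta-z)^\top\hat x_i|/t$ to each $\nu_i$ makes such a point feasible for $G_b(z,t)$ and raises its objective value by at most $\varepsilon$. Hence $F(z)\le G(z,t)\le F(\beta)+\varepsilon$. ∎

### A.3. Proofs of Section 4

For a loopless multigraph $([n],E)$ with $E\ne\emptyset$, let $\mathrm{mc}$ be the largest fraction of edges in a cut. We use the following known fact.

> There is $\zeta\in(0,1)$ such that estimating $\mathrm{mc}$ within $7\zeta$ is NP-hard and, under Gap-ETH, impossible in time $2^{o(n)}\operatorname{poly}(|E|)$.

It follows from the PCP theorem [1] and the standard gap-preserving reduction from 3-SAT to Max-Cut [14], which has linear size. We fix this $\zeta$.

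As $\eta>\eta^\star$, Proposition 2.2 provides $a$ and $b$ such that
$$\psi=\psi_{b,(a,1)}=\ell+wg,\qquad w=w_{ba},$$
is not convex. These indices remain fixed. All constants below are independent of the graph, so rational approximations of them can be built into the reductions. We also note that our standing assumption on $f$ implies
$$g\text{ continuous at }s\quad\Longrightarrow\quad\sup_{s'\ne s}\frac{|g(s')-g(s)|}{|s'-s|}<\infty. \tag{A.5}$$

**The anchor distribution.** We work in dimension $d=n+1$ with basis $e_0,\dots,e_n$, and we write $p_y=\hat p_{0y}+\hat p_{1y}$. Under $\mathbb P_0$, let $C\sim\hat p$, and set $X=e_0$ if $Y=1$ and $X=\alpha e_0$ if $Y=0$, where $\alpha>0$ is rational. The penalty vanishes, so
$$\Psi_0(\mathbb P_0,\beta)=\Psi_1(\mathbb P_0,\beta)=\phi(\beta_0),\qquad\phi(r)=p_1\ell(r)+p_0\ell(-\alpha r).$$
The function $\phi$ is strictly convex and coercive. For every fixed $r$ we have $\phi'(r)<0$ once $\alpha$ is small. We may therefore fix $\alpha$ so that the minimizer $\bar r$ of $\phi$ is positive and is a continuity point of $g$. By strict convexity, for every neighborhood $\mathcal I$ of $\bar r$ there is $m_{\mathcal I}>0$ with
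$$\phi(r)-\phi(\bar r)\ge m_{\mathcal I}|r-\bar r|\qquad\forall r\notin\mathcal I. \tag{A.6}$$

**Lemma A.4 (Edge gadget).** *There are $s_0,h\in\bar r\mathbb Q$ with $h>0$, and a constant $L_1>0$, such that $g$ is continuous at $s_0$ and $s_0\pm h$,*
$$\Delta=2\psi(s_0)-\psi(s_0+h)-\psi(s_0-h)>0,$$
*and for all $v\in[-1,1]$ and $\delta,\delta'\in\mathbb R$,*
$$\psi(s_0+hv+\delta)+\psi(s_0-hv+\delta')\ge2\psi(s_0)-\Delta(|v|+\zeta)-L_1(|\delta|+|\delta'|). \tag{A.7}$$
*Here $\bar r\mathbb Q$ denotes the set of rational multiples of $\bar r$.*

*Proof.* Suppose first that $g$ is Lipschitz continuous, and let $D(s,h)=2\psi(s)-\psi(s+h)-\psi(s-h)$. A continuous non-convex function is not midpoint convex, so $D(s,h_1)>0$ for some $s$ and $h_1>0$. This condition is open, and $\psi$ is differentiable almost everywhere, so we may assume that $\psi$ is differentiable at $s$. Then $D(s,h)/h\to0$ as $h\downarrow0$, and this ratio attains a positive maximum over $(0,h_1]$ at some $h_2$. Thus $D(s,h_2v)\le D(s,h_2)|v|$ for $|v|\le1$.

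Since $D$ is Lipschitz continuous, every pair $(s_0,h)$ of rational multiples of $\bar r$ close enough to $(s,h_2)$ satisfies $\Delta>0$ and $D(s_0,hv)\le\Delta(|v|+\zeta)$ for $|v|\le1$. This gives (A.7) with $L_1=L$.

Suppose now that $g$ has a unit jump at $s_\tau=\sigma^{-1}(\tau)$. Choose $h>0$ with $h^2\le\zeta|w|$. Choose $s_0$ on the side of $s_\tau$ where $wg$ is larger, with $(1-\zeta/4)h<|s_0-s_\tau|<h$. Both can be taken to be rational multiples of $\bar r$. As $\ell''\le1/4$, we have $\Delta\ge(1-\zeta/4)|w|$.

The terms involving $\ell$ on the left of (A.7) sum to at least $2\ell(s_0)-|\delta|-|\delta'|$. The terms involving $wg$ sum to $2wg(s_0)$, less $|w|$ for each argument that crosses the jump. If $|\delta|+|\delta'|\ge\zeta h/4$, this loss is at most $8|w|(|\delta|+|\delta'|)/(\zeta h)$. Otherwise at most one argument crosses, and only if $|v|\ge1-\zeta/2$. In that event,
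$$\Delta(|v|+\zeta)\ge(1-\zeta/4)(1+\zeta/2)|w|\ge|w|.$$
Hence (A.7) holds with $L_1=1+8|w|/(\zeta h)$. ∎

**The graph distribution.** Let $s_1$ minimize $wg$ over $\{s_0,s_0+h,s_0-h\}$. Set $\Gamma=\hat p_{a1}\Delta/2$, and fix integers
$$W\ge\frac{2hL_1}{p_0\bar r},\qquad m\ge\max\Big\{2,\frac2{\Gamma\zeta}\Big\}.$$
Under $\mathbb P_E$, draw $C\sim\hat p$ and, independently, a uniformly random edge with a uniformly random orientation $(j,j')$. The features are defined as follows.

- If $C=(a,1)$, then $X=(s_0e_0+h(e_j-e_{j'}))/\bar r$.
- If $C=(1-a,1)$, then $X=s_1e_0/\bar r$.
- If $Y=0$, then $X=-Wme_j$ or $X=Wm(e_j-e_0)$ with probability $1/m$ each, and $X=0$ otherwise.

All features and probabilities are rational. Let $u^\star\in\{0,1\}^n$ indicate a maximum cut, and set $\beta^\star=\bar r(1,u^\star)$.

**Lemma A.5 (Encoding a cut).** *There are constants $C_0$ and $C_1>0$ such that*
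$$\Psi_b(\mathbb P_E,\beta)\ge C_0-\Gamma(\mathrm{mc}+2\zeta)-C_1|\beta_0-\bar r|\qquad\forall\beta, \tag{A.8}$$
$$\Psi_{1-b}(\mathbb P_E,\beta^\star)\le\Psi_b(\mathbb P_E,\beta^\star)\le C_0-\Gamma\,\mathrm{mc}. \tag{A.9}$$

*Proof.* Set $C_0=\hat p_{a1}\psi(s_0)+\hat p_{1-a,1}\psi_{b,(1-a,1)}(s_1)+p_0\log2$. At $\beta^\star$, the cell $(a,1)$ contributes $\hat p_{a1}\psi(s_0)-\Gamma\,\mathrm{mc}$ to $\Psi_b$. The cell $(1-a,1)$ has score $s_1$. All samples with $Y=0$ have non-positive scores and hence loss at most $\log2$. Moreover, by the choice of $s_1$,
$$\Psi_b(\mathbb P_E,\beta^\star)-\Psi_{1-b}(\mathbb P_E,\beta^\star)=2\hat p_{a1}\,\mathbb E\big[wg(\beta^{\star\top}X)-wg(s_1)\mid C=(a,1)\big]\ge0.$$
This proves (A.9).

For (A.8), put $u=\beta/\bar r$. For $j\in[n]$, let $\tilde u_j$ be the projection of $u_j$ onto $[0,1]$, and let $\bar D=\mathbb E|u_j-\tilde u_j|$, where the expectation is over the random oriented edge. A convex function attains its maximum over the cube at a vertex, so $\mathbb E|\tilde u_j-\tilde u_{j'}|\le\mathrm{mc}$.

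The two orientations of an edge have scores $s_0u_0\pm h(u_j-u_{j'})$. We apply (A.7) to them with $v=\tilde u_j-\tilde u_{j'}$ and
$$|\delta|,|\delta'|\le|s_0||u_0-1|+h|u_j-\tilde u_j|+h|u_{j'}-\tilde u_{j'}|.$$
It follows that the cell $(a,1)$ contributes at least
$$\hat p_{a1}\psi(s_0)-\Gamma(\mathrm{mc}+\zeta)-L_1|s_0||u_0-1|-2hL_1\bar D.$$
By (A.5), the contribution of the cell $(1-a,1)$ differs from its term in $C_0$ by at most a constant times $|u_0-1|$. Finally, we have $\ell(-s)\ge s_+$ and
$$|u_j-\tilde u_j|\le(-u_j)_++(u_j-u_0)_++|u_0-1|.$$
The cells with $Y=0$ therefore contribute at least
$$p_0\log2-2/m+p_0W\bar r\,(\bar D-|u_0-1|).$$
Adding the three bounds and using the choices of $W$ and $m$ gives (A.8). ∎

*Proof of Theorem 4.1.* Let $\mathcal I=\{r:C_1|r-\bar r|\le\Gamma\zeta\}$, and fix a rational $\xi\in(0,1)$ with $\xi C_1\le(1-\xi)m_{\mathcal I}$. The mixture
$$\hat{\mathbb P}_N=(1-\xi)\mathbb P_0+\xi\mathbb P_E$$
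is the empirical distribution of $N=O(|E|)$ samples with cell frequencies $\hat p$. Define
$$V=(1-\xi)\phi(\bar r)+\xi(C_0-\Gamma\,\mathrm{mc}),\qquad\varepsilon_0=\xi\Gamma\zeta.$$
Treating $\beta_0\in\mathcal I$ and $\beta_0\notin\mathcal I$ separately, we obtain from (A.6) and (A.8) that
$$F(\beta)\ge\Psi_b(\hat{\mathbb P}_N,\beta)\ge V-2\varepsilon_0\qquad\forall\beta.$$
By (A.9), we also have $\max_{b'}\Psi_{b'}(\hat{\mathbb P}_N,\beta^\star)\le V$.

Each feature vector has at most three non-zero entries, all bounded by a constant. We divide the features by a constant integer to achieve $\|\hat x_i\|_1\le1$, and we multiply $\beta^\star$ by the same integer. Both bounds on the empirical objective remain valid.

The scores $\hat s_i=\beta^{\star\top}\hat x_i$ belong to a fixed finite set, and the scores of samples with label 1 are continuity points of $g$. By (A.5) and the linear growth of the functions $\psi_{b'c}$, there is a constant $C_2$ with
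$$\psi_{b'c}(s)\le\psi_{b'\hat c_i}(\hat s_i)+C_2\big(|s-\hat s_i|+\mathbb 1_{\{c\ne\hat c_i\}}\big)\qquad\forall b',c,i,s.$$
Integrating against any coupling of cost at most $\rho$ yields
$$F(\beta^\star)\le V+C_2\,\rho\,\big(\|\beta^\star\|_*+1/\underline\kappa\big).$$
We have $\|\beta^\star\|_2=O(\sqrt d)$ and $\|\beta^\star\|_\infty=O(1)$. For a small enough $\rho_0$, all radii listed in (i) therefore satisfy
$$V-2\varepsilon_0\le\inf F\le V+\varepsilon_0.$$
An estimate of $\inf F$ within $\varepsilon_0$ thus determines $\mathrm{mc}$ within $3\zeta$, which proves (i).

For (ii), choose a rational $\rho$ between $\rho_0/(2\sqrt d)$ and $\rho_0/\sqrt d$. Then $1/\rho^2=\Theta(n)$, and the excluded algorithm would estimate $\mathrm{mc}$ in time $2^{o(n)}\operatorname{poly}(|E|)$. ∎

*Proof of Theorem 4.2.* We rescale the graph features so that cuts are encoded by vectors of bounded norm. We then add samples on which the adversary spends its entire budget by relabeling, so that it leaves the graph samples untouched.

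*Step 1: Rescaling.* Obtain $\mathbb P_E'$ from $\mathbb P_E$ by multiplying the coordinates $1,\dots,n$ of the features by $\lceil\sqrt n\rceil$. Inequality (A.8) remains valid for $\mathbb P_E'$. For $r>0$, set
$$\beta(r)=r\,(1,u^\star/\lceil\sqrt n\rceil),\qquad\text{so that}\qquad\|\beta(r)\|\le2r.$$
The scores of $\beta(r)$ under $\mathbb P_0$ and $\mathbb P_E'$ lie in $r\mathcal S$, where $\mathcal S$ is the finite set of rationals
$$\mathcal S=\{0,\ 1,\ \alpha,\ -Wm,\ s_0/\bar r,\ (s_0\pm h)/\bar r,\ \pm\bar s\}$$
and $\bar s\ge2L\kappa_{\mathcal Y}$ is a fixed integer. After enlarging $C_1$, inequality (A.9) and Lipschitz continuity give
$$\Psi_{b'}(\mathbb P_E',\beta(r))\le C_0-\Gamma\,\mathrm{mc}+C_1|r-\bar r|\qquad\forall b'\in\{0,1\}. \tag{A.10}$$

*Step 2: Optimal relabeling.* For $r\in\mathbb R$ and $b'\in\{0,1\}$, let
$$\lambda_{b'}(r)=\max_\pi\ \sum_{s,c,c'}\pi_{scc'}\big[\psi_{b'c'}(rs)-\psi_{b'c}(rs)\big].$$
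The variables $\pi_{scc'}\ge0$ are indexed by $s\in\mathcal S$ and by cells $c\ne c'$ with $\kappa(c,c')<\infty$, and they represent mass moved from $c$ to $c'$. They must satisfy $\sum\pi_{scc'}\kappa(c,c')\le1$, and the total inflow of each cell must equal its total outflow.

Every feasible $\pi$ has total mass at most $1/\underline\kappa$, so $\lambda_{b'}$ is finite and Lipschitz continuous in $r$. Linear programming duality provides $\mu\in\mathbb R^4$, depending on $b'$ and $r$, with
$$\psi_{b'c'}(rs)-\psi_{b'c}(rs)\le\lambda_{b'}(r)\,\kappa(c,c')+\mu_{c'}-\mu_c \tag{A.11}$$
for all $s\in\mathcal S$ and all cells with $\kappa(c,c')<\infty$.

Now let $r>0$ and $a'\in\{0,1\}$. Move mass $1/(2\kappa_{\mathcal Y})$ from $(a',1)$ to $(a',0)$ at $\bar s$, and the same mass in the opposite direction at $-\bar s$. Since $\ell(-s)-\ell(s)=s$, this plan has value
$$\frac{2r\bar s-w_{b'a'}\big(g(r\bar s)-g(-r\bar s)\big)}{2\kappa_{\mathcal Y}}.$$
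The weights $w_{b'0}$ and $w_{b'1}$ have opposite signs, so one choice of $a'$ gives
$$\lambda_{b'}(r)\ge r\bar s/\kappa_{\mathcal Y}\ge2Lr\ge L\|\beta(r)\|. \tag{A.12}$$

*Step 3: The dataset.* Because $\Delta>0$ and $\ell$ is convex, $g$ is not constant on $\{s_0,s_0\pm h\}\subseteq\bar r\mathcal S$. There is therefore a distribution $\mathbb P_1$ with rational probabilities, cell frequencies $\hat p$ and support $\{se_0:s\in\mathcal S\}\times\{0,1\}^2$ such that
$$\Psi_b(\mathbb P_1,re_0)>\Psi_{1-b}(\mathbb P_1,re_0)\qquad\text{at }r=\bar r.$$
Indeed, it suffices to place nearly all mass of the cell $(a,1)$ at a maximizer of $s\mapsto wg(\bar rs)$ over $\mathcal S$, and nearly all mass of $(1-a,1)$ at a minimizer. Let $\mathcal I\subset(0,\infty)$ be a compact neighborhood of $\bar r$ on which this strict inequality holds and $C_1|r-\bar r|\le\Gamma\zeta$.

For $\xi_1\in(0,1/4]$ and $\xi=\xi_1/n$, define
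$$\hat{\mathbb P}_N=(1-\xi_1-\xi)\,\mathbb P_0+\xi_1\mathbb P_1+\xi\,\mathbb P_E',$$
$$\phi_{b'}(r)=(1-\xi_1-\xi)\,\phi(r)+\xi_1\Psi_{b'}(\mathbb P_1,re_0)+\rho\lambda_{b'}(r).$$
We choose first $\xi_1$ and then $\rho$ as positive rational constants, small enough that the following hold for all $n$.

(a) Every atom of $\xi_1\mathbb P_1$ has mass at least $\rho/\underline\kappa$.

(b) $\phi_{1-b}\le\phi_b$ on $\mathcal I$.

(c) $\phi_b(r)-\xi C_1|r-\bar r|\ge\phi_b(\bar r)$ for all $r\notin\mathcal I$.

Given $\xi_1$, conditions (a) and (b) hold for all small $\rho$. Condition (c) follows from (A.6), because $\phi$ has coefficient at least $1/2$ while all other terms have Lipschitz constants $O(\xi_1+\rho)$.

The dataset has $N=O(n|E|)$ samples. The features under $\mathbb P_E'$ have squared norm $O(n)$ and total mass $\xi_1/n$, so $R$ is bounded by a constant $R_0$.

*Step 4: The optimal value.* Set $V=\min_{\mathcal I}\phi_b+\xi(C_0-\Gamma\,\mathrm{mc})$. Fix any $\beta$, and let $\pi$ attain $\lambda_b(\beta_0)$. By (a), the relabeling $\rho\pi$ can be carried out on the atoms of $\xi_1\mathbb P_1$, and it produces a distribution in $\mathbb B_\rho$. Together with (A.8) and (c), this gives
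$$F(\beta)\ge\phi_b(\beta_0)+\xi\Psi_b(\mathbb P_E',\beta)\ge V-3\xi\Gamma\zeta.$$

For the reverse bound, let $r$ minimize $\phi_b$ over $\mathcal I$, and fix $b'$. Take $\lambda=\lambda_{b'}(r)$, take $\mu$ from (A.11), and set $\nu_i=\psi_{b'\hat c_i}(\beta(r)^\top\hat x_i)-\mu_{\hat c_i}$. By (A.11) and (A.12), this point is feasible in the program defining $G_{b'}(\beta(r),\|\beta(r)\|)$. Its objective value is $\phi_{b'}(r)+\xi\Psi_{b'}(\mathbb P_E',\beta(r))$. From (b) and (A.10) we conclude that
$$F(\beta(r))\le V+\xi\Gamma\zeta.$$

Choose a rational $\varepsilon\le\xi\Gamma\zeta$ with $1/\varepsilon=\Theta(n)$. Any estimate of $\inf F$ within $\varepsilon$ lies in $[V-4\xi\Gamma\zeta,\,V+2\xi\Gamma\zeta]$. The quantity $\min_{\mathcal I}\phi_b+\xi C_0$ depends on the graph only through $n$. We eliminate it by also computing an estimate for the graph on $[n]$ with a single edge, whose maximum cut fraction is 1. The difference of the two estimates determines $\mathrm{mc}$ within $6\zeta$. Since $1/\varepsilon=\Theta(n)$, both assertions follow. ∎

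## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, *Proof verification and the hardness of approximation problems*, Journal of the ACM, 45 (1998).

[2] F. Bach, *Self-concordant analysis for logistic regression*, Electronic Journal of Statistics, 4 (2010).

[3] S. Ben-David and H. U. Simon, *Efficient learning of linear perceptrons*, NIPS, 2000.

[4] H. Bendekgey and E. B. Sudderth, *Scalable and stable surrogates for flexible classifiers with fairness constraints*, NeurIPS, 2021.

[5] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[6] A. Deza, A. Gómez and A. Atamtürk, *Fair and accurate regression: Strong formulations and algorithms*, arXiv:2412.17116.

[7] I. Diakonikolas, D. M. Kane and P. Manurangsi, *Nearly tight bounds for robust proper learning of halfspaces with a margin*, NeurIPS, 2019.

[8] I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC TR16-128, 2016.

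[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] M. Hardt, E. Price and N. Srebro, *Equality of opportunity in supervised learning*, NIPS, 2016.

[11] M. M. Khalili, X. Zhang and M. Abroshan, *Loss balancing for fair supervised learning*, ICML, 2023.

[12] P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, ICALP, 2017.

[13] C. H. Nakamoto, L. L. Chen, A. Foryciarz and S. Rose, *Penalized fair regression for multiple groups in chronic kidney disease*, arXiv:2512.17340.

[14] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, Journal of Computer and System Sciences, 43 (1991).

[15] G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Q. Weinberger, *On fairness and calibration*, NIPS, 2017.

[16] S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani and D. Kuhn, *Distributionally robust logistic regression*, NIPS, 2015.

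[17] B. Taskesen, V. A. Nguyen, D. Kuhn and J. Blanchet, *A distributionally robust approach to fair classification*, arXiv:2007.09530.

[18] S. A. Vavasis, *Approximation algorithms for indefinite quadratic programming*, Mathematical Programming, 57 (1992).

[19] Y. Wang, V. A. Nguyen and G. A. Hanasusanto, *Wasserstein robust classification with fairness constraints*, arXiv:2103.06828.

[20] Y. Zhang, J. D. Lee, M. J. Wainwright and M. I. Jordan, *Learning halfspaces and neural networks with random initialization*, arXiv:1511.07948.
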